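# Optimal Propensity Scores for Unbiased Synthetic Controls: Sharp Variance Bounds in a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottmer, Imbens, Spiess and Warnick (2024) make the Synthetic Control (SC) estimator unbiased under random assignment by balancing its weights against the propensity scores, and they suggest optimizing the propensity scores too. We determine how much this can achieve with one treated unit, nonnegative weights that sum to one, and a growing number $N$ of units. Variance is evaluated in a model with a fixed number $d$ of factors. With homoskedastic noise of variance $\sigma^2>0$ and loadings drawn from a smooth positive density $\rho$ on a convex body, the smallest variance is $\sigma^2+(c_d+o(1))\big(\sigma^4/(N^2\int\rho^2)\big)^{2/(d+4)}$, with $c_d$ explicit. Every asymptotically optimal design gives the treated unit's loading the same limiting distribution, which we express through an optimal transport map. Without noise, the smallest variance has worst-case order $N^{-4/d}$ over loadings in a convex body. Its exact constant is determined by the volume of the body and the optimal sphere-packing density in $\mathbb R^d$. With Gaussian shocks that are independent over time, both lower bounds extend to all monotone, shift-equivariant unbiased estimators.

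## 1 INTRODUCTION

Synthetic Control (SC) methods (Abadie, Diamond and Hainmueller, 2010) are increasingly used in experiments that can treat only one market or region. Bottmer, Imbens, Spiess and Warnick (2024), henceforth BISW, show that randomization alone does not make the SC estimator unbiased. Each unit's expected weight as a control must also equal its probability of treatment. Their Modified Unbiased Synthetic Control (MUSC) estimator imposes this restriction.

BISW also show that any SC weights are unbiased for some propensity scores, which are eigenvector centralities when the weight network is strongly connected. In their Section 3.8 they suggest choosing propensities and weights together, with higher probabilities for central units. They leave open what this choice achieves and what the best propensities are. We answer both questions for many units and a fixed number $d$ of factors. The factor model serves only to evaluate variance. Unbiasedness is required for all potential outcomes.

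Our first result concerns homoskedastic noise and loadings drawn from a smooth positive density $\rho$ on a convex body. No design with nonnegative weights can bring the variance in excess of the noise variance below order $N^{-4/(d+4)}$. Without unbiasedness, order $1/N$ is possible. We find the exact constant, which depends on $\rho$ only through $\int\rho^2$. We also find the limit of the optimal propensities, in which centrality is measured by a multivariate rank.

The second result concerns noiseless panels with arbitrary loadings in a convex body $\Omega$. Here, finding the leading constant of the worst-case variance of the best design is equivalent to finding the optimal sphere-packing density in $\mathbb R^d$. The constant is therefore explicit for $1$, $2$, $3$, $8$ and $24$ factors. Table 1 previews both results.

**Table 1: Smallest Excess Variance over Propensities and Unbiased Convex Weights, to First Order**

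| Factors | Noise, random loadings | No noise, worst-case loadings in $\Omega$ |
|---|---|---|
| 1 | $0.800\,\nu_N^{2/5}$ | $\pi^2\lvert\Omega\rvert^2N^{-4}$ |
| 2 | $0.695\,\nu_N^{1/3}$ | $\frac{4\pi}{3}\lvert\Omega\rvert N^{-2}$ |
| 3 | $0.635\,\nu_N^{2/7}$ | $(\pi^2\lvert\Omega\rvert/2)^{2/3}N^{-4/3}$ |

*Here $\nu_N=\sigma^4/(N^2\int\rho^2)$, and $|\Omega|$ is the volume of $\Omega$.*

This article builds most directly on BISW. Abadie and Zhao (2021), Doudchenko et al. (2021) and Lu et al. (2022) optimize the choice of treated units without requiring randomization-based unbiasedness. Ferman (2021) studies SC with many controls, and Chen (2023) gives guarantees under random timing. Cytrynbaum (2026) proves lower bounds over designs in which every unit is treated with probability one half. We know of no earlier rate, constant or solution for the joint problem that BISW pose.

The proofs borrow from several literatures. Writing a stationary control problem in terms of flows goes back to Manne (1960). Our weights use the kernel of Epanechnikov (1969). We rely on monotone transport maps (Brenier, 1991; McCann, 1995) and on Minty's (1962) parametrization of monotone sets. The volume inequality at the end of the proof of Proposition 2 is a form of the calibration inequality of Kim, McCann and Warren (2010). The role of packing densities parallels that of covering densities in the approximation of convex bodies (Gruber, 1993).

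## 2 SETUP

There are $N\ge2$ units and $T$ periods, with potential outcomes $Y_{it}(0)$ and $Y_{it}(1)$. Exactly one unit is treated, in period $T$. It is unit $i$ with probability $p_i$.

### 2.1 Estimand and Estimators

If unit $i$ is treated, the estimand is $\tau=Y_{iT}(1)-Y_{iT}(0)$ and the estimator is
$$
\hat\tau=Y_{iT}-w_{i0}-\sum_{j=1}^N w_{ij}Y_{jT},\qquad w_{ij}\ge0,\quad w_{ii}=0,\quad \sum_{j=1}^Nw_{ij}=1,
$$
with an unrestricted intercept $w_{i0}$. These are the sign and adding-up restrictions of the basic weight set in BISW. By their Proposition 3, $\hat\tau-\tau$ has mean zero for all potential outcomes if and only if $\sum_ip_iw_{i0}=0$ and
$$
\sum_{i=1}^Np_iw_{ij}=p_j,\qquad j=1,\dots,N. \tag{2.1}
$$
We call a pair $(p,w)$ satisfying (2.1) a *balanced design*. We allow $p_i=0$, so our lower bounds also hold under any overlap requirement.

### 2.2 Assumptions

**Assumption 1 (Factor Model).** *The control outcomes are $Y_{it}(0)=\alpha_i+\xi_t+x_i'\beta_t+e_{it}$, with loadings $x_i\in\mathbb R^d$. Given the loadings and the fixed effects, the $\beta_t\sim\mathcal N(0,I)$ and $e_{it}\sim\mathcal N(0,\sigma^2)$ are mutually independent, where $\sigma\ge0$.*

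Throughout, $d$ and $\sigma$ are fixed, and $\Omega\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior.

**Assumption 2 (Noise and Random Loadings).** *We have $\sigma>0$, and $x_1,x_2,\dots$ are i.i.d. with a density $\rho$ on $\Omega$ that extends to a positive $C^\infty$ function on a neighborhood of $\Omega$.*

### 2.3 The Objective Function

For a balanced design, the best intercepts are $w_{i0}=\alpha_i-\sum_jw_{ij}\alpha_j$. They satisfy $\sum_ip_iw_{i0}=0$ by (2.1). With these intercepts, the randomization variance of $\hat\tau-\tau$, averaged over the period-$T$ shocks, is $\sigma^2+R(p,w)$, where
$$
R(p,w)=\sum_ip_i\bigg\{\Big|\sum_jw_{ij}(x_j-x_i)\Big|^2+\sigma^2\sum_jw_{ij}^2\bigg\}. \tag{2.2}
$$
This is the population version of the propensity-weighted MUSC objective. The term $\sigma^2$ is the treated unit's own noise, which no design affects. We call $R$ the *excess variance*, and write $R^*=R^*(x_1,\dots,x_N)$ for its minimum over balanced designs.

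## 3 PROPERTIES

Section 3.1 gives an example, and Section 3.2 gives two finite-sample tools. Sections 3.3 and 3.4 contain the main results. Section 3.5 treats nonlinear estimators and estimated designs. Proofs are in the appendix.

### 3.1 A Motivating Example

Let $\sigma=0$, and let the loadings be $N$ equally spaced points from $0$ to $1$. The two end units have error at least $1/(N-1)$. Equal propensities therefore give $R\ge2/\{N(N-1)^2\}$.

One SC solution matches each interior unit to the average of its neighbors, and each end unit to its only neighbor. Its eigenvector centralities are proportional to $(1,2,\dots,2,1)$. Using them as propensities gives $R=(N-1)^{-3}$, which is again of order $N^{-3}$.

It is better to give up the exact fit in the interior. Let $p_kw_{k,k+1}=p_{k+1}w_{k+1,k}$ be proportional to $s_k^2$, where $s_k=\sin(\pi k/N)$, and set all other weights to zero. The inequality $(s^2-t^2)^2/(s^2+t^2)\le2(s-t)^2$ gives
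$$
R\le\frac{\sum_{k=1}^N(s_k-s_{k-1})^2}{(N-1)^2\sum_{k=1}^Ns_k^2}=\frac{4\sin^2\{\pi/(2N)\}}{(N-1)^2}\sim\frac{\pi^2}{N^4}.
$$
This improves on both earlier designs by a factor of order $N$.

### 3.2 Convexity and a Lower Bound for Every Design

The restriction (2.1) is bilinear in $(p,w)$, but it is linear in the flows $F_{ij}=p_iw_{ij}$.

**Lemma 1.** *Let $\mathcal F$ be the set of nonnegative $N\times N$ matrices with zero diagonal, total mass one, and $i$th row sum equal to $i$th column sum for every $i$. Then $R^*$ is the minimum over $\mathcal F$ of the convex function*
$$
R(F)=\sum_i\frac{\big|\sum_jF_{ij}(x_j-x_i)\big|^2+\sigma^2\sum_jF_{ij}^2}{\sum_jF_{ij}},\qquad 0/0=0. \tag{3.1}
$$

The joint problem is thus a second-order cone program. The next lemma bounds its value from below.

**Lemma 2.** *Let $\psi$ be differentiable at the loadings, and let $\varepsilon>0$. Define*
$$
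D_{ij}=\psi(x_j)-\psi(x_i)-\nabla\psi(x_i)'(x_j-x_i),\qquad
E_i=\min_{\lambda}\sum_{j\ne i}\big(2\varepsilon\lambda_jD_{ij}+\sigma^2\lambda_j^2\big),
$$
*where $\lambda$ ranges over probability vectors on the units $j\ne i$. Then every balanced design satisfies*
$$
R(p,w)\ge\sum_ip_i\big\{E_i-\varepsilon^2|\nabla\psi(x_i)|^2\big\}.
$$

If $\psi$ makes the term in braces the same for all units, then no choice of propensities can evade the bound. In Section 3.1, take $\nabla\psi(x)=\tan\{c(x-1/2)\}$ with $c<\pi$, and $\varepsilon=c/N^2$. Letting $c\uparrow\pi$ shows that $\pi^2/N^4$ is asymptotically optimal there.

### 3.3 The Optimal Design with Random Loadings

Write $\omega_d$ for the volume of the unit ball. For $q>d/2$, let
$$
I_q=\int_{\mathbb R^d}(1+|u|^2)^{-q}\,du=\pi^{d/2}\,\frac{\Gamma(q-d/2)}{\Gamma(q)}.
$$
We use the following known result (McCann, 1995; Cordero-Erausquin and Figalli, 2019, Corollary 5). For $d=1$ it is the quantile transform.

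**Lemma 3.** *Let $O\subset\mathbb R^d$ be bounded, open and convex. Let $f>0$ be $C^\infty$ on $O$, with $f$ and $1/f$ bounded, and let $q>d/2$. There is a convex $\psi\in C^\infty(O)$ such that $\nabla\psi:O\to\mathbb R^d$ is a diffeomorphism and*
$$
\det\nabla^2\psi=\kappa f\,(1+|\nabla\psi|^2)^q,\qquad\kappa=I_q\Big/\int_Of. \tag{3.2}
$$
*The map $\nabla\psi$ sends the density $f/\int_O f$ to the density $(1+|u|^2)^{-q}/I_q$. It induces the only coupling of these two laws with cyclically monotone support.*

Let $u=\nabla\psi$ be this map for $O=\operatorname{int}\Omega$, $f=\rho^2$ and $q=d+2$. Define
$$
r_N=c_d\left(\frac{\sigma^4}{N^2\int_\Omega\rho^2}\right)^{2/(d+4)},\qquad
c_d=\left(\frac{(d+2)^{d+4}\,I_{d+2}}{(d+4)^{d+2}\,\omega_d^2}\right)^{2/(d+4)}.
$$

**Proposition 1.** *Suppose Assumption 2 holds. Then the following statements hold with probability one.*

*(i) $R^*(x_1,\dots,x_N)/r_N\to1$ as $N\to\infty$.*

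*(ii) Consider any balanced designs with $R/r_N\to1$, possibly along a subsequence. The distribution that puts mass $p_i$ on $x_i$ converges weakly, along that subsequence, to the density*
$$
p^*(x)=\frac{2(d+2)}{d+4}\cdot\frac{\rho(x)^2}{\int_\Omega\rho^2}\cdot\frac1{1+|u(x)|^2}. \tag{3.3}
$$

The idea of the proof is that, for large $N$, the quantity $E_i$ depends on $\psi$ only through $\det\nabla^2\psi(x_i)$. Equalizing the terms in Lemma 2 then leads to equation (3.2). The same $\psi$ yields a design that attains the bound.

By (3.3), the average propensity of units near $x$ is proportional to $\rho(x)/(1+|u(x)|^2)$. The numerator favors units with many close neighbors. The denominator favors central units, since $u(x)$ is a Monge–Kantorovich rank in the sense of Chernozhukov et al. (2017). At the boundary of $\Omega$ we have $|u|\to\infty$, so $p^*\ne\rho$. Part (ii) therefore implies that equal propensities have $\liminf R/R^*>1$, whatever the balanced weights.

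The slow rate is caused by the balance restriction. Without it, one could treat the unit $i$ closest to the mean of $\rho$ and use
$$
w_{ij}=\frac{1+(x_i-\bar x)'S^{-1}(x_j-\bar x)}{N-1},
$$
where $\bar x$ and $S$ are the mean and covariance of the controls' loadings. These weights fit exactly, are eventually positive, and give $R\sim\sigma^2/N$. Unbiasedness thus forces the rate of nonparametric regression with two derivatives (Stone, 1982), although the model is linear.

### 3.4 Worst-Case Loadings and Sphere Packing

Let $\delta_d$ be the optimal center density of sphere packings in $\mathbb R^d$, that is, the optimal packing density divided by $\omega_d$. We use its standard characterization: for every convex body $Z$, the largest number of points in $Z$ at mutual distance at least $2r$ is
$$
(\delta_d+o(1))\,|Z|\,r^{-d}\qquad\text{as }r\to0. \tag{3.4}
$$
Let $|S^d|$ be the surface area of the unit sphere in $\mathbb R^{d+1}$. Stereographic projection gives $|S^d|=2^dI_d$.

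**Proposition 2.** *Suppose $\sigma=0$. For every $d\ge1$ and every convex body $\Omega\subset\mathbb R^d$,*
$$
\lim_{N\to\infty}N^{4/d}\sup_{x_1,\dots,x_N\in\Omega}R^*(x_1,\dots,x_N)=4\big(\delta_d^2\,|S^d|\,|\Omega|\big)^{2/d}.
$$

The shape of $\Omega$ does not matter. The hard panels consist of small pieces of dense sphere packings, each deformed by a linear map obtained from (3.2). In these panels, standard SC is exact for all but $o(N)$ units. The reason is that the loadings are separated by order $N^{-1/d}$, so only $O(N^{1-1/d})$ of them lie on the boundary of their convex hull.

The harder half of the proof is to show that no irregular configuration is worse. Duality associates a monotone set in $\mathbb R^d\times\mathbb R^d$ with each panel, and suitable linear images of that set are sphere packings.

### 3.5 Nonlinear Estimators and Estimated Designs

The lower bounds survive the use of nonlinear imputations, such as weighted medians or trimmed means of the controls. The bound in Proposition 1 can also be attained without knowing the loadings.

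**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) Let propensities $p$ and functions $f_i:\mathbb R^{N-1}\to\mathbb R$ be chosen using the pre-treatment data and the model parameters. Let $\hat\tau=Y_{iT}-f_i(Y_{-i,T})$ when unit $i$ is treated. Suppose each $f_i$ is nondecreasing in every argument and satisfies $f_i(y+c\mathbf 1)=f_i(y)+c$. Suppose also that $\sum_ip_if_i(y_{-i})=\sum_ip_iy_i$ for all $y\in\mathbb R^N$. Then, given the loadings, for every $N$ and $T$,*
$$
\mathbb E(\hat\tau-\tau)^2\ge\sigma^2+R^*.
$$

*(ii) Suppose also that Assumption 2 holds, $N\to\infty$, and $T/(N^{8/(d+4)}\log N)\to\infty$. Choose a balanced design and intercepts to minimize the MUSC criterion*
$$
\sum_ip_i\sum_{t<T}\Big(Y_{it}-w_{i0}-\sum_jw_{ij}Y_{jt}\Big)^2.
$$
*The resulting estimator is unbiased. Its expected squared error, given the loadings and the pre-treatment data, is $\sigma^2+(1+o_P(1))r_N$.*

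## 4 AN ILLUSTRATION

Take one factor, $\sigma>0$, and loadings uniform on $[-1,1]$. Then $u(x)=\tan\vartheta$, where $\vartheta\in(-\pi/2,\pi/2)$ solves
$$
x=\frac2\pi\Big(\vartheta+\frac23\sin2\vartheta+\frac1{12}\sin4\vartheta\Big).
$$
By Proposition 1, units near $x$ have average optimal propensity approximately $(6/5)\cos^2\vartheta/N$. Central units are treated 20 percent more often than under equal propensities. Near the endpoints, the propensity vanishes like $(1-|x|)^{2/5}$.

Without noise, Table 1 uses $\delta_1=1/2$, $\delta_2=1/\sqrt{12}$ and $\delta_3=1/\sqrt{32}$, the last due to Hales (2005). The $E_8$ lattice gives $\delta_8=1/16$ (Viazovska, 2017). With eight factors, the worst-case variance is therefore asymptotic to $4\pi(|\Omega|/840)^{1/4}N^{-1/2}$. With 24 factors, the Leech lattice gives $\delta_{24}=1$ (Cohn et al., 2017).

## 5 CONCLUSION

Choosing propensity scores together with unbiased SC weights is a convex problem. With one treated unit and a fixed number of factors, we have found its value to first order in two settings: smooth random loadings with noise, and worst-case loadings without noise. In the first setting we have also found the limit of the optimal propensities. The results do not cover negative weights, several treated units, or a growing number of factors.

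## APPENDIX: PROOFS

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A balanced design gives a matrix $F\in\mathcal F$. Conversely, $F\in\mathcal F$ gives $p_i=\sum_jF_{ij}$ and $w_{ij}=F_{ij}/p_i$, with arbitrary weights when $p_i=0$. Substituting into (2.2) gives (3.1). Each summand is the perspective of a convex quadratic, so it is convex. It is also $O(p_i)$, so it is continuous on the compact set $\mathcal F$ and the minimum is attained. ∎

*Proof of Lemma 2.* Let $b_i=\sum_jw_{ij}(x_j-x_i)$. Then
$$
|b_i|^2\ge-2\varepsilon\nabla\psi(x_i)'b_i-\varepsilon^2|\nabla\psi(x_i)|^2.
$$
Insert this in (2.2), and add $2\varepsilon\sum_{i,j}p_iw_{ij}\{\psi(x_j)-\psi(x_i)\}$, which is zero by (2.1). Minimizing over each row of $w$ gives the claim. ∎

### A.2 Proof of Proposition 1

Write $a=(d+4)/(d+2)$. For $s>0$ and positive definite $H$, polar coordinates give
$$
\int(s-v'Hv)_+\,dv=\frac{2\omega_ds^{1+d/2}}{(d+2)\sqrt{\det H}},\qquad
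\int(s-v'Hv)_+^2\,dv=\frac{8\omega_ds^{2+d/2}}{(d+2)(d+4)\sqrt{\det H}}. \tag{A.1}
$$
The density proportional to $(s-v'Hv)_+$ has covariance $sH^{-1}/(d+4)$.

Given the constant $\kappa$ from an application of Lemma 3, define $\varepsilon$ and $h$ by
$$
N\omega_d\,a^{(d+2)/2}\,\varepsilon^{(d+4)/2}=(d+2)\sigma^2\sqrt\kappa,\qquad h=\sqrt\varepsilon. \tag{A.2}
$$
If $\kappa=I_{d+2}/\int_\Omega\rho^2$, then $\varepsilon^2=r_N$. In every case $Nh^d\asymp h^{-4}$.

Let $G_N(x,v)$ be nonrandom measurable functions that are uniformly bounded and vanish for $v$ outside a fixed ball. Then, almost surely,
$$
\max_{i\le N}\left|\frac1{Nh^d}\sum_{j\ne i}G_N\Big(x_i,\frac{x_j-x_i}h\Big)-\int G_N(x_i,v)\,(\rho1_\Omega)(x_i+hv)\,dv\right|=O\big(h^2\sqrt{\log N}\big). \tag{A.3}
$$
To see this, condition on $x_i$. The summands are independent and bounded, with variance $O(h^d)$. Bernstein's inequality, a union bound over $i$, and the Borel–Cantelli lemma give (A.3).

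All auxiliary parameters below can be taken from countable sets, so a single exceptional null set suffices.

**Step 1: The lower bound.** Let $O_\eta$ be the open $\eta$-neighborhood of $\Omega$, with $\eta$ small. Let $m$ be a smooth positive function on $\mathbb R^d$. Apply Lemma 3 on $O_\eta$ with $f=\rho^2m^{d+2}$ and $q=d+2$. Put $H=\nabla^2\psi$ and $s=a\,m\,(1+|\nabla\psi|^2)$. Equation (3.2) becomes
$$
\sqrt{\det H}=\sqrt\kappa\,\rho\,(s/a)^{(d+2)/2}. \tag{A.4}
$$

For $\lambda\ge0$ and real $c,\theta$, we have $c\lambda+\sigma^2\lambda^2\ge\theta\lambda-(\theta-c)_+^2/(4\sigma^2)$. Taking $c=2\varepsilon D_{ij}$ and $\theta=\varepsilon^2s(x_i)$ gives
$$
E_i\ge\varepsilon^2s(x_i)-\frac{\varepsilon^4}{4\sigma^2}\sum_{j\ne i}\big(s(x_i)-2D_{ij}/\varepsilon\big)_+^2.
$$

On $\Omega$, the Hessian $H$ is Lipschitz and uniformly positive definite. With $v=(x_j-x_i)/h$, the quantity $2D_{ij}/\varepsilon$ is therefore at least a constant times $|v|^2$, and it equals $v'H(x_i)v+O(h|v|^3)$. By (A.3), uniformly in $i$, the last sum is at most
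$$
Nh^d\Big\{\rho(x_i)\int\big(s(x_i)-v'H(x_i)v\big)_+^2\,dv+o(1)\Big\}.
$$
This bound includes units near the boundary, where the indicator in (A.3) only lowers the integral.

Substituting (A.1), (A.2) and (A.4) gives
$$
E_i\ge\varepsilon^2\Big\{s(x_i)-\frac{2s(x_i)}{d+4}-o(1)\Big\}=\varepsilon^2\big\{m(x_i)(1+|\nabla\psi(x_i)|^2)-o(1)\big\}.
$$
By Lemma 2, simultaneously for all balanced designs,
$$
\frac{R(p,w)}{r_N}\ge\left(\frac{\int_\Omega\rho^2}{\int_{O_\eta}\rho^2m^{d+2}}\right)^{2/(d+4)}\Big\{1+\sum_ip_i\big(m(x_i)-1\big)\big(1+|\nabla\psi(x_i)|^2\big)-o(1)\Big\}. \tag{A.5}
$$
Taking $m=1$ and then $\eta\downarrow0$ gives $\liminf R^*/r_N\ge1$.

**Step 2: A design that attains the bound.** Now let $\psi$ be the potential of the map $u$ in (3.3). Put $H=\nabla^2\psi$ and $s=a(1+|u|^2)$. Then (A.4) holds on $\operatorname{int}\Omega$, and $h^4=r_N$.

Let $K(x,\cdot)$ be the density proportional to $(s(x)-v'H(x)v)_+$, and let $Q(x)$ be its covariance. By (A.1), (A.2) and (A.4),
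$$
Q=\frac{1+|u|^2}{d+2}H^{-1},\qquad
\frac{\sigma^2}{Nh^{d+4}\rho(x)}\int K(x,v)^2\,dv=\frac{2(1+|u(x)|^2)}{d+2}. \tag{A.6}
$$

Fix a smooth, compactly supported $\zeta:\mathbb R^d\to[0,1]$ that equals one near zero, and put $\zeta_L=\zeta(\cdot/L)$. The function
$$
g=\frac{\zeta_L(u)\,\rho}{\sqrt{1+|u|^2}}
$$
is smooth. It has compact support in $\operatorname{int}\Omega$, because $u$ is a diffeomorphism onto $\mathbb R^d$. For $i\ne j$, define
$$
F_{ij}=\frac{g(x_i)g(x_j)}{N^2h^d\rho(x_i)\rho(x_j)}\,K\Big(\frac{x_i+x_j}2,\frac{x_j-x_i}h\Big),
$$
and set $F_{ii}=0$. This matrix is symmetric, so dividing it by its total mass gives an element of $\mathcal F$. All relevant midpoints lie in the convex hull of $\operatorname{supp}g$, a compact subset of $\operatorname{int}\Omega$.

Put $\gamma_i=g(x_i)/\{N\rho(x_i)\}$ and $b=Q\nabla g+\frac12g\operatorname{div}Q$, with the divergence taken row by row. We claim that, uniformly over units with $g(x_i)>0$,
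$$
\begin{aligned}
\sum_jF_{ij}&=\gamma_i\{g(x_i)+O(h)\},\\
\sum_jF_{ij}(x_j-x_i)&=\gamma_ih^2\{b(x_i)+o(1)\},\\
\sigma^2\sum_jF_{ij}^2&=\gamma_i^2h^4\Big\{\frac{2g(x_i)^2(1+|u(x_i)|^2)}{d+2}+o(1)\Big\}.
\end{aligned} \tag{A.7}
$$
The first and third lines follow from (A.3), (A.6), and the local Lipschitz continuity of $K$.

For the second line, (A.3) replaces the sum, divided by $\gamma_i$, with
$$
h\int v\,g(x_i+hv)\,K(x_i+hv/2,v)\,dv+O\big(h^3\sqrt{\log N}\big).
$$
Expand the integrand to first order in $h$. The remainder is $O(h^2)$ except on a shell of volume $O(h)$ at the edge of the kernel's support, where it is $O(h)$. The constant term integrates to zero because $K$ is even in $v$. The linear term integrates to $h\,b(x_i)$. This proves (A.7).

Every unit contributes $O(h^4/N)$ to (3.1), uniformly. When $g(x_i)\ge Ch$ for a large constant $C$, this follows from (A.7). Otherwise the contribution is at most
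$$
O(h^2)\sum_jF_{ij}+\sigma^2\max_jF_{ij}=O(h^4/N).
$$
Units with $g(x_i)=0$ contribute nothing.

Apply (A.7) and the strong law of large numbers to the units with $g(x_i)\ge\eta$. Apply the uniform bound to those with $0<g(x_i)<\eta$, and let $\eta\downarrow0$. The total mass of $F$ tends to $\int g^2$, and (3.1) is homogeneous of degree one. Hence
$$
\limsup_N\frac{R^*}{r_N}\le\frac{\int|b|^2+\frac2{d+2}\int g^2(1+|u|^2)}{\int g^2}. \tag{A.8}
$$

It remains to evaluate this ratio. By (3.2) and (A.6),
$$
g^2Q=\frac{\zeta_L(u)^2(1+|u|^2)^{-(d+2)}}{\kappa(d+2)}\operatorname{cof}H.
$$
The cofactor matrix of a Hessian has divergence-free rows. Thus $\operatorname{div}\{\Phi(u)\operatorname{cof}H\}=(\det H)\nabla\Phi(u)$ for every smooth scalar function $\Phi$. Since $2gb=\operatorname{div}(g^2Q)$, and $b=0$ where $g=0$, we obtain
$$
b=\rho\left\{\frac{\sqrt{1+|u|^2}}{d+2}\,(\nabla\zeta_L)(u)-\frac{\zeta_L(u)\,u}{\sqrt{1+|u|^2}}\right\}.
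$$
As $L\to\infty$, the first term in braces is uniformly bounded and tends to zero pointwise. The transport property gives
$$
\int_\Omega\frac{\rho^2}{1+|u|^2}=\frac{I_{d+3}}{I_{d+2}}\int_\Omega\rho^2=\frac{d+4}{2(d+2)}\int_\Omega\rho^2. \tag{A.9}
$$
By bounded convergence, the right side of (A.8) tends to
$$
\Big\{\frac d{2(d+2)}+\frac2{d+2}\Big\}\Big/\frac{d+4}{2(d+2)}=1.
$$
This proves (i).

**Step 3: The limit of the propensities.** Let $\bar p$ be a weak limit point of the distributions in (ii). It is a probability measure on $\Omega$. Fix $\chi\in C_c^\infty(\operatorname{int}\Omega)$. For small $t\ne0$, use (A.5) with $m=1+t\chi$ and $\eta=t^2$, and call the resulting transport map $u_t$. Letting $N\to\infty$ and expanding in $t$ gives
$$
1+t\int\chi\,(1+|u_t|^2)\,d\bar p\le1+t\,\frac{2(d+2)}{d+4}\,\frac{\int\chi\rho^2}{\int_\Omega\rho^2}+O(t^2). \tag{A.10}
$$

We next show that $u_t\to u$ locally uniformly on $\operatorname{int}\Omega$ as $t\to0$, by the standard stability argument. The couplings induced by the $u_t$ are tight. Every weak limit has cyclically monotone support and the same marginals as the coupling induced by $u$. By Lemma 3, it equals that coupling. Each point $(x,u(x))$ is therefore a limit of points on the graphs of the $u_t$.

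Let $z_t\to z\in\operatorname{int}\Omega$. Suppose $u_t(z_t)$ diverged along a subsequence, with limiting direction $e$. Monotonicity would give $e'(z-x)\ge0$ for all $x\in\operatorname{int}\Omega$, which is false. So $u_t(z_t)$ is bounded, and every limit point $\bar u$ satisfies $(\bar u-u(x))'(z-x)\ge0$ for all such $x$. Letting $x\to z$ from every direction gives $\bar u=u(z)$, as required.

Now subtract one from (A.10), divide by $t$, and let $t\to0$ from both sides. This gives
$$
\int\chi\,(1+|u|^2)\,d\bar p=\int\chi\,(1+|u|^2)\,p^*\,dx.
$$
Letting $\chi$ range over a countable determining family shows that $\bar p$ has density $p^*$ on $\operatorname{int}\Omega$. By (A.9), $p^*$ integrates to one, so $\bar p$ puts no mass on the boundary. This proves (ii). ∎

### A.3 Proof of Proposition 2

Put $\Lambda=2^d\delta_d\sqrt{|\Omega|I_d}$. The claimed limit equals $\Lambda^{4/d}$.

**Step 1: Hard panels.** Apply Lemma 3 on $O_\eta$ with $f=1$ and $q=d$. The matrix $G=\nabla^2\psi/(1+|\nabla\psi|^2)$ has constant determinant $I_d/|O_\eta|$.

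Choose finitely many disjoint closed cubes $Z_k\subset\Omega$ with total volume at least $(1-\eta)|\Omega|$. Let $G_k$ be the value of $G$ at the center of $Z_k$. By Taylor's theorem, the cubes can be taken so small that, for $x_i,x_j\in Z_k$,
$$
\frac{2D_{ij}}{1+|\nabla\psi(x_i)|^2}\ge(1-\eta)(x_j-x_i)'G_k(x_j-x_i).
$$

In each $Z_k$, place as many points as possible subject to $(x_j-x_i)'G_k(x_j-x_i)\ge\varepsilon/(1-\eta)$ for $i\ne j$. Apply (3.4) to $G_k^{1/2}Z_k$. As $\varepsilon\to0$, the total number of points is at least
$$
\Big\{(1-\eta)^{1+d/2}\sqrt{|\Omega|/|O_\eta|}\;\Lambda-o(1)\Big\}\,\varepsilon^{-d/2}.
$$

For points in different cubes, $D_{ij}$ is bounded below by a positive constant, since $\psi$ is strongly convex on $\Omega$. Hence, for small $\varepsilon$, all pairs satisfy $2D_{ij}\ge\varepsilon(1+|\nabla\psi(x_i)|^2)$. Lemma 2 gives $R^*\ge\varepsilon^2$ for this configuration and for every subset with at least two points.

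Given $0<\Lambda'<\Lambda$, take $\eta$ small and $\varepsilon=(\Lambda'/N)^{2/d}$. For large $N$ there are at least $N$ points. Keeping $N$ of them gives $R^*\ge(\Lambda'/N)^{4/d}$, which proves the lower bound.

**Step 2: Every panel gives a family of packings.** Take any sequence of panels in $\Omega$ with $N\to\infty$, and write $R^*=\varepsilon^2$. We must show that $\limsup N\varepsilon^{d/2}\le\Lambda$. We may assume $\varepsilon>0$ and pass to a subsequence that realizes the limit superior. Randomizing between the two closest units shows that $\varepsilon\to0$.

Translate $\Omega$ so that it contains zero, and let $\ell$ be its diameter. For $F\in\mathcal F$,
$$
R(F)=\max_{|y_1|,\dots,|y_N|\le\ell}\ \sum_{i,j}F_{ij}\big\{2y_i'(x_i-x_j)-|y_i|^2\big\}.
$$
The sum is linear in $F$ and concave in $y$, and both range over compact convex sets. By the minimax theorem, there is one $y$ for which the sum is at least $\varepsilon^2$ for every $F\in\mathcal F$.

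Put $u_i=y_i/\varepsilon$. Taking $F$ uniform on a cycle shows that the set $\{(x_i,u_i)\}$ is cyclically monotone. Cycles of length two give, for $i\ne j$,
$$
(u_i-u_j)'(x_i-x_j)\ge\varepsilon\Big(1+\frac{|u_i|^2+|u_j|^2}2\Big).
$$
Since $|v+\tilde v|^2\ge4v'\tilde v$, every symmetric positive definite matrix $B$ satisfies
$$
\big|B(x_i-x_j)+B^{-1}(u_i-u_j)\big|^2\ge4\varepsilon\Big(1+\frac{|u_i|^2+|u_j|^2}2\Big). \tag{A.11}
$$
Thus, for every $B$, the points $Bx_i+B^{-1}u_i$ are the centers of a packing.

**Step 3: Compactness.** Let $\mu_N$ put mass $\varepsilon^{d/2}$ on each point $(x_i,u_i)$. By (A.11) with $B=I$, the mass of $\{|u|<1\}$ is bounded.

Consider the units with $2^k\le|u_i|<2^{k+1}$, where $k\ge0$, and take $B=2^{k/2}I$. Their images have norm at most $(\ell+2)2^{k/2}$. They are also the centers of disjoint open balls of radius $2^k\sqrt\varepsilon$. Comparing volumes shows that their number is at most
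$$
\big\{1+(\ell+2)(2^k\varepsilon)^{-1/2}\big\}^d.
$$
There are no such units unless $2^k\varepsilon\le\ell$. Their total mass is therefore $O(2^{-kd/2})$, uniformly in $N$.

It follows that the $\mu_N$ are bounded and tight. Along a further subsequence they converge weakly to a measure $\mu$ on $\Omega\times\mathbb R^d$, with total mass $\lim N\varepsilon^{d/2}$. We may assume $\mu\ne0$.

The support of $\mu$ is cyclically monotone. It therefore lies in the graph of $\partial\varphi$ for some closed proper convex function $\varphi$ (Rockafellar, 1970, Theorem 24.8). By the Minty–Moreau decomposition (Rockafellar, 1970, Theorem 31.5), this graph is
$$
\{(P(z),\,z-P(z)):z\in\mathbb R^d\},
$$
where $P$ and $\mathrm{id}-P$ are Lipschitz gradients of convex functions. At almost every $z$, the map $P$ is differentiable, and its Jacobian $A(z)$ is symmetric with eigenvalues in $[0,1]$.

**Step 4: The local density.** Let $\tilde\mu$ be the image of $\mu$ under $(x,u)\mapsto x+u$. By (A.11) with $B=I$, (3.4), and the portmanteau theorem, $\tilde\mu(Z)\le\delta_d|Z|$ for every open ball $Z$. Hence $\tilde\mu$ has a bounded density $n$, which vanishes almost everywhere outside $P^{-1}(\Omega)$.

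Fix a Lebesgue point $z$ of $n$ at which $P$ is differentiable. Write $A=A(z)$ and $u_0=z-P(z)$. Let $B$ be positive definite and commute with $A$. Then $J=BA+B^{-1}(I-A)$ is positive definite.

Let $Z_r$ be the open ball of radius $r$ about zero, and fix $\eta>0$. For small $r$, the part of the graph with $x+u\in z+Z_r$ lies in the open set
$$
\Big\{(x,u):\ Bx+B^{-1}u\in BP(z)+B^{-1}u_0+(1+\eta)JZ_r,\quad|u|>|u_0|-\eta\Big\}.
$$
By (A.11), (3.4), and the portmanteau theorem, this set has $\mu$-measure at most
$$
\delta_d\,\big\{1+(|u_0|-\eta)_+^2\big\}^{-d/2}(1+\eta)^d\,(\det J)\,|Z_r|.
$$
Divide by $|Z_r|$, let $r\downarrow0$, and then let $\eta\downarrow0$. This gives $n(z)\le\delta_d(1+|u_0|^2)^{-d/2}\det J$.

For each eigenvalue $\lambda\in[0,1]$ of $A$, we have $\inf_{c>0}\{c\lambda+(1-\lambda)/c\}=2\sqrt{\lambda(1-\lambda)}$. Optimizing over $B$ therefore gives, almost everywhere,
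$$
n(z)\le2^d\delta_d\,\frac{\sqrt{\det A(z)\,\det(I-A(z))}}{(1+|z-P(z)|^2)^{d/2}}.
$$

**Step 5: The total mass.** By the Cauchy–Schwarz inequality,
$$
\int n\le2^d\delta_d\left(\int_{P^{-1}(\Omega)}\det A\,dz\right)^{1/2}\left(\int\frac{\det(I-A)}{(1+|z-P(z)|^2)^d}\,dz\right)^{1/2}.
$$
For almost every $x$, the fiber $P^{-1}(x)=x+\partial\varphi(x)$ has at most one point. The same holds for $\mathrm{id}-P$, using the convex conjugate of $\varphi$. By the area formula, the two integrals are at most $|\Omega|$ and $I_d$, respectively. Hence $\lim N\varepsilon^{d/2}=\int n\le\Lambda$. ∎

### A.4 Proof of Proposition 3

*(i)* Condition on the loadings and the pre-treatment data. The vector $Y=Y_{\cdot T}(0)$ is then Gaussian, with covariance $\Sigma_{ij}=x_i'x_j+\sigma^21\{i=j\}$.

View $f_i$ as a function on $\mathbb R^N$ that does not depend on its $i$th argument. Monotonicity and shift equivariance make it 1-Lipschitz in the maximum norm. Almost everywhere, $\nabla f_i$ is a probability vector with $i$th entry zero. Unbiasedness gives $\sum_ip_i\nabla f_i=p$.

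Suppose first that $\sigma>0$. The rows $w_i=\mathbb E\nabla f_i(Y)$ then form a balanced design with $p$. By Gaussian integration by parts (Stein's identity), $f_i(Y)-w_i'Y$ is uncorrelated with $Y$. Hence
$$
\sum_ip_i\,\mathbb E\{Y_i-f_i(Y)\}^2\ge\sum_ip_i\operatorname{Var}(Y_i-w_i'Y)=\sigma^2+R(p,w)\ge\sigma^2+R^*.
$$

If $\sigma=0$, add independent Gaussian noise of small variance to $Y$. The right side is then at least the noiseless $R^*$. As the added variance tends to zero, the left side converges by the Lipschitz property.

*(ii)* For a balanced design, the optimal intercepts are $w_{i0}=\bar Y_i-\sum_jw_{ij}\bar Y_j$, where bars denote pre-treatment means. They satisfy $\sum_ip_iw_{i0}=0$, so the estimator is unbiased.

Let $\hat\Sigma$ be the pre-treatment sample covariance matrix of $x_i'\beta_t+e_{it}$, with divisor $T-1$. Let $c_i$ be the $i$th unit vector minus $w_i$, so that $\|c_i\|_1=2$. The fixed effects cancel, and the criterion divided by $T-1$ equals $\sum_ip_ic_i'\hat\Sigma c_i$. Uniformly over designs, this differs from $\sigma^2+R(p,w)$ by at most
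$$
4\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|=O_P\big(\sqrt{\log N/T}\big)=o_P(r_N).
$$
Here we use Gaussian concentration and the boundedness of the loadings. The minimizer therefore has $R=R^*+o_P(r_N)$.

Estimating the intercepts adds at most $4\max_j(x_j'\bar\beta+\bar e_j)^2=O_P(\log N/T)=o_P(r_N)$ to the expected squared error. Proposition 1(i) completes the proof. ∎
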